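# How Much Data Can Majority Vote Save? Exact Thresholds for In-Context Sparse Regression with Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Lu, Wu and Zou model test-time computing by a transformer that alternates gradient steps with the sampling of sparse binary tokens. They show that majority vote can beat greedy decoding on noiseless labels. We ask how many in-context examples the vote saves when the labels are noisy. For every fixed sparsity, we find the sharp recovery threshold as a function of reasoning length, step size and noise level. At a constant step size, noise slightly above $1/d$ removes the entire saving, however long the paths are. Near that noise level, the vote can succeed after exactly two steps and fail at every other length. With a smaller step size and vanishing noise, the same vote reaches the information-theoretic limit, and we determine the reasoning length this requires.

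## 1 Introduction

A language model can spend extra inference computation on a longer chain of thought (Wei et al., 2022), or on many chains followed by a majority vote (Wang et al., 2023). Chen et al. (2025) introduced a model in which both can be analyzed. A one-layer transformer takes a gradient step on a $d$-dimensional regression problem, and a sampler converts the result into the next $k$-sparse binary token. They proved that voting beats greedy decoding when $k=1$ and the prompt contains one noiseless example.

That separation depends on the absence of noise. The true coefficient then has zero gradient, so a path that reaches it stays forever. With noise, the path can leave again. Their guarantee for noisy labels needs order $\log^2 d$ examples and does not separate the two methods. This leads to our question:

*With noisy labels, how many in-context examples are saved by reasoning for $t$ steps and then voting?*

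**Our contributions.** Let $n$ be the number of examples, $\sigma$ the noise level and $\eta$ the step size.

- For $\eta\gg\sqrt n/d$, under one mild side condition, we prove that the vote has the sharp threshold
$$
\max\left\{\frac{2(k+\sigma^2)\log d}{G^{2/k}},\ \frac{2k\log d}{\log(1+k/\sigma^2)}\right\},
$$
where $G$ is an explicit *effective reasoning length* (Theorem 4.1).
- The formula gives an exact exchange rate between steps and examples. It also locates the noise level at which reasoning stops helping, and a regime in which longer reasoning destroys a correct vote.
- As $\sigma\to0$ with $\sigma=d^{-o(1)}$, we show that $(2\log(1/\sigma))^{k/2}$ steps are asymptotically necessary and sufficient, among these step sizes, to match the best possible estimator.
- For $k=1$, we also solve the critical scale $\eta\asymp\sqrt n/d$. There the vote gives a strict saving at every constant noise level (Theorem 5.1).

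## 2 Related Works

**Theory for test-time computing in linear regression.** The closest work is Chen et al. (2025), whose model we use unchanged. Their transformer builds on Huang et al. (2025). Javanmard et al. (2025) show that longer reasoning can compensate for shorter training prompts, and that it can hurt when training misses relevant directions. Takanami and Pehlevan (2026) derive asymptotic error curves, including overthinking caused by limited pretraining, and note that label noise can shorten the best depth. These two papers study deterministic iterations with continuous outputs. The effects found here come from discrete sampling.

**Majority vote and Markov models of reasoning.** A large vote returns the mode of the answer distribution (Wu et al., 2024; Chen et al., 2025). Our task is to find that mode. Wang et al. (2026) model sequential reasoning by a two-state chain with given transition probabilities. Iwase et al. (2026) observe that correct traces reproduce their answers more often than wrong ones. We derive a persistence of this kind from the decoder. Describing a chain by entrance rates and holding times is familiar from trap models (Bouchaud, 1992).

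**Sparse support recovery.** Our two benchmarks are known. One greedy step is the maximum correlation estimator of Fletcher et al. (2009). The optimal threshold for fixed sparsity and noise is due to Jin et al. (2010). To our knowledge, no sharp threshold was known for the vote with $t\ge2$.

### 2.1 Preliminaries

**Task.** Let $\mathcal W$ be the family of $k$-subsets of $[d]$, identified with their indicator vectors. The truth $S^*$ is uniform on $\mathcal W$. The matrix $X\in\mathbb R^{n\times d}$ has independent standard normal entries and columns $X_j$. The labels are
$$
y=\sum_{j\in S^*}X_j+\sigma g,\qquad g\sim\mathcal N(0,I_n).
$$

**Inference mechanism.** A path starts at $S_0=\emptyset$. At state $S$, with residual $r_S=y-\sum_{j\in S}X_j$, the transformer outputs the gradient step
$$
\widetilde w_j=\mathbf 1\{j\in S\}+\frac{\eta}{n}\langle X_j,r_S\rangle .
$$
The next state consists of $k$ indices drawn successively without replacement, with probabilities proportional to $(\widetilde w_j)_+$. Any convention may be used when fewer than $k$ weights are positive, since with high probability this happens at no state. The vote returns the most frequent endpoint of $N$ independent paths of length $t$, breaking ties uniformly.

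**Asymptotic regime.** Throughout, $k$ is fixed and
$$
d\to\infty,\qquad n\to\infty,\qquad n=d^{o(1)},\qquad 0\le\sigma=O(1).
$$
The parameters $\sigma,\eta,t,N$ may depend on $d$. The vote *succeeds* if it returns $S^*$ with probability tending to one whenever $N\ge d^k\log d$. It *fails* if this probability tends to zero for every choice of $N$. It has *threshold* $n^*$ if, for each fixed $\varepsilon>0$, it succeeds when $n\ge(1+\varepsilon)n^*$ and fails when $n\le(1-\varepsilon)n^*$.

The benchmarks are
$$
n_1=2(k+\sigma^2)\log d,\qquad n_{\rm IT}=\frac{2k\log d}{\log(1+k/\sigma^2)}\le n_1,
$$
with $n_{\rm IT}=0$ when $\sigma=0$. One greedy step has threshold $n_1$, as does the vote with $t=1$. Every estimator fails below $n_{\rm IT}$. Appendix B.1 includes short proofs.

## 3 The Distribution of a Reasoning Path

Condition on $S^*$ and the data. Let $P$ be the transition matrix, and put
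$$
p_s(T)=\mathbb P(S_s=T),\qquad q_T=P(T,T),\qquad e_s(T)=\mathbb P(S_s=T,\ S_{s-1}\ne T).
$$
Splitting according to the last entrance into $T$ gives
$$
p_t(T)=\sum_{s=1}^t e_s(T)\,q_T^{\,t-s}. \tag{1}
$$

We describe the data through
$$
a_j=\frac{\langle X_j,y\rangle}{\|y\|},\quad b_j=\|X_j\|,\quad \Pi(T)=\prod_{j\in T}(a_j)_+,\quad b_T=\prod_{j\in T}b_j,\quad \rho_T=\frac{\|r_T\|}{\sqrt n}.
$$
We parametrize the step size by $\kappa=\eta d/\sqrt{2\pi n}$, and define
$$
Q(\lambda)=\prod_{m=1}^k\frac{m}{m+\lambda},\qquad
\tau=\left(\frac{\sqrt{2k+\sigma^2}+k/\kappa}{\sqrt{k+\sigma^2}}\right)^{k},\qquad
\gamma=\frac{k!}{\tau}\left(\frac{\sqrt{2\pi}}{d}\right)^k .
$$

**Proposition 3.1 (Holding and entrance probabilities).** *Suppose that $\kappa\to\infty$, or that $k=1$ and $\kappa$ is bounded away from zero. With probability $1-o(1)$ over the data, uniformly in $T\in\mathcal W$ and $s\ge1$,*
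$$
1-q_T=(1+o(1))\bigl(1-Q(\kappa\rho_T)\bigr), \tag{2}
$$
$$
e_1(T)=(1+o(1))\,\tau\gamma\,\Pi(T), \tag{3}
$$
$$
e_{s+1}(T)=\gamma\bigl[(1-p_s(S^*))\,\Pi(T)+o(b_T)\bigr]. \tag{4}
$$

The proof is in Appendix A. A leading candidate is entered at a rate set by its correlation with the labels, and it is held for a time set by its training loss. The transformer never computes this loss. It enters through the sampler's normalization, because the total weight outside the current support is proportional to $\|r_S\|$.

The first step is more efficient by the factor $\tau$. It correlates columns with $y$, whereas a typical later step uses $y$ minus $k$ irrelevant columns. When $\kappa\to\infty$ and $\sigma\to0$, we have $\tau\to2^{k/2}$.

**Definition 3.2 (Effective reasoning length).** For $t\ge2$, let
$$
G_t(q)=1+q+\dots+q^{t-2}+\tau q^{t-1},\qquad G=G_t\bigl(Q(\kappa\sigma)\bigr).
$$

## 4 Analysis of Majority Vote above the Critical Step Size

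**Theorem 4.1 (Sharp threshold).** *Let $\kappa\to\infty$ and $t\ge2$. Assume that, for some fixed $\delta>0$,*
$$
\kappa t\ge\min\{d^{\delta},\ \sigma^{-1+o(1)}\}. \tag{5}
$$
*Then majority vote has threshold*
$$
n^*=\max\{n_1G^{-2/k},\ n_{\rm IT}\}.
$$
*The failure statement does not require (5).*

Condition (5) gives paths time to leave wrong answers that fit the data unusually well. It is automatic if the step size is constant, if the noise level is a positive constant, or if $t$ is large enough. There is no upper limit on $t$. The theorem and its corollaries are proved in Appendix B.

We first consider noise too small to dislodge a path from the truth within $t$ steps.

**Corollary 4.2 (Exchange rate between steps and examples).** *If $\kappa\ge d^\delta$, $t\ge2$ and $t\kappa\sigma\to0$, the threshold is*
$$
\frac{2k\log d}{(t-1+2^{k/2})^{2/k}} .
$$

For $k=1$, the number of examples thus falls like $1/t^2$. For any $k$, order $(\log d)^{k/2}$ steps suffice however slowly $n$ grows. This gain is very sensitive to noise.

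**Corollary 4.3 (Noise removes the saving).** *If $\kappa\sigma\to\infty$, the threshold is $n_1$ for every reasoning length.*

For example, take $\eta=1$ and $\sigma=d^{-1/2}$. Arbitrarily many paths of arbitrary length then need as many examples as one greedy step. At the same noise level, $\eta=d^{-3/4}$ and $t=\lceil(\log d)^{k/2}\rceil$ succeed for any $n\to\infty$, by Corollary 4.2.

Between these two regimes, success need not be monotone in $t$.

**Corollary 4.4 (Overthinking).** *Let $\kappa\ge d^\delta$ and $\kappa\sigma\to\lambda\in(0,\infty)$, and put $q=Q(\lambda)$. For $t\ge2$, the threshold is*
$$
2k\log d\cdot\left[\frac1{1-q}+\Bigl(2^{k/2}-\frac1{1-q}\Bigr)q^{t-1}\right]^{-2/k}.
$$
*If $q<1-2^{-k/2}$, there is an open interval of $\alpha$ such that, with $n\sim\alpha\log d$, the vote succeeds at $t=2$ and fails at every other length.*

For $k=4$ and $\lambda=1$, the thresholds are as follows.

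| $t$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| $n^*/\log d$ | 8 | 5.96 | 6.86 | 7.09 | 7.16 |

The first step gives extra probability to every well-correlated candidate. Wrong candidates lose it at the second step, while the truth loses it gradually. The truth's advantage can therefore peak at $t=2$. The bracket in Corollary 4.4 has the constant-plus-exponential form that Chen et al. fit to accuracy curves, but its exponential term can have either sign.

Finally, a suitable step size makes the vote statistically optimal.

**Corollary 4.5 (Reasoning length needed for optimality).** *Let $\sigma\to0$ with $\sigma=d^{-o(1)}$, and put $t_*=(2\log(1/\sigma))^{k/2}$.*

1. *With $\kappa=1/(\sigma t_*^2)$ and any $t\ge t_*$, the threshold is $n_{\rm IT}\sim k\log d/\log(1/\sigma)$.*
2. *If $t\le(1-\varepsilon)t_*$, the vote fails for $n\le(1+\varepsilon/k)n_{\rm IT}$ at every step size with $\kappa\to\infty$.*

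## 5 Analysis of Majority Vote at the Critical Step Size

At constant noise, Corollary 4.3 rules out any saving when $\kappa\to\infty$. We now keep $\kappa$ fixed and take $k=1$.

Put $\nu=\sqrt{1+\sigma^2}$ and $z^*=(1/\nu,\sigma/\nu)$. For $z\in\mathbb R\times(0,\infty)$, define
$$
I(z)=\frac{|z|^2-1}{2}-\log z_2,\qquad
\Phi(z)=(z_1)_+\,G_t\!\left(\frac1{1+\kappa|z-(\nu,0)|}\right).
$$
When $t\to\infty$, use $G_\infty(q)=1/(1-q)$ in this definition. Let
$$
J=\min\{I(z):\Phi(z)\ge\Phi(z^*)\}.
$$

**Theorem 5.1 (A strict saving at every noise level).** *Let $k=1$ and fix $\sigma,\kappa>0$. Let $t\ge2$ be fixed or tend to infinity, and let $n/\log d\to\alpha\in(0,\infty)$. The vote succeeds if $\alpha J>1$ and fails if $\alpha J<1$. Moreover,*
$$
n_{\rm IT}<\frac{\log d}{J}<n_1 .
$$

The proof is in Appendix C. Here $z$ records a column's components along and orthogonal to $y$. The vote asymptotically maximizes the score $\Phi$, which is a correlation multiplied by a decreasing function of the loss. The loss factor improves on one greedy step, and the correlation factor prevents exact optimality.

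## 6 Conclusions and Limitations

In this model, voting saves data because paths stay longer at answers that fit the labels. The product $\kappa\sigma$ controls how long they stay at the truth, and hence whether more reasoning helps.

The savings are statistical. For $t=d^{o(1)}$, a path ends at the truth with probability at most $d^{-k+o(1)}$, so the number of votes must be comparable, up to a factor $d^{o(1)}$, to the number of candidates. We do not treat growing $k$, bounded $n$, bounded $\kappa$ with $k\ge2$, or success without (5). The results concern the clipping sampler, and we have not tested them on language models.

## Appendix A: Proofs for Section 3

**Notation.** Constants $c,C>0$ do not depend on $d$. Error terms are uniform in states, indices and time. Write
$$
h=\frac{\sqrt{2\pi}}d,\qquad L=\sqrt{2\log d},\qquad a_*=\sqrt{\frac{n}{k+\sigma^2}},\qquad \mu(A)=\prod_{j\in A}hb_j .
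$$
Let $u_S=r_S/\|r_S\|$, taken to be any unit vector if $r_S=0$. Call $S\in\mathcal W$ a *trap* if $\rho_S<1/4$. Under the hypotheses of Proposition 3.1, $1\le\tau\le C$, so $\mu(T)\asymp\gamma b_T$.

### A.1 Properties of the data

**Lemma A.1.** *The following hold with probability $1-o(1)$.*

1. *$\|y\|^2\sim(k+\sigma^2)n$ and $\rho_{S^*}=(1+o(1))\sigma$. For $j\in S^*$, $a_j\sim a_*$ and $b_j\sim\sqrt n$. Also $\max_jb_j\le C(\sqrt n+L)$ and $\sum_jb_j^2\le2nd$.*
2. *$\max_{j\notin S^*}a_j\le L$, and the number of $j\notin S^*$ with $a_j\ge L-1$ tends to infinity.*
3. *$\sup_{\|u\|=1}\bigl|h\sum_j\langle X_j,u\rangle_+-1\bigr|=o(1)$.*
4. *$\min_{S\ne S^*}\rho_S\ge\frac12d^{-k/n}$, and $\sum_{\text{traps }S\ne S^*}\mu(S)/\rho_S=o(1)$.*
5. *For every $B$ with $|B|<k$, $\sum_{\text{traps }S\supset B}\mu(S\setminus B)=o(1)$.*
6. *For each $T\in\mathcal W$ there is a family $\mathcal F_T\subset\mathcal W$ that contains all sets meeting $T\cup S^*$ and satisfies $\sum_{S\in\mathcal F_T}\mu(S)=o(1)$. For $S\notin\mathcal F_T$ and $j\in T$,*
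$$
\rho_S^2=2k+\sigma^2+o(1),\qquad \langle X_j,u_S\rangle=a_j\sqrt{\frac{k+\sigma^2}{2k+\sigma^2}}+o(b_j).
$$

*Proof.* Item 1 follows from the law of large numbers and Gaussian concentration of the norm.

For item 2, given $y$, the $a_j$ with $j\notin S^*$ are independent standard normals. They satisfy $d\,\mathbb P(a_j>L)\to0$ and $d\,\mathbb P(a_j\ge L-1)\to\infty$.

For item 3, $\mathbb E\langle X_j,u\rangle_+=1/\sqrt{2\pi}$. Symmetrization and contraction bound the expected supremum by $4h\sqrt{nd}=o(1)$.

For the remaining items, we use that a standard Gaussian $Z\in\mathbb R^n$ satisfies
$$
\mathbb P(\|Z-v\|\le x\sqrt n)\le(\sqrt e\,x)^n\qquad\text{for all }v\in\mathbb R^n,\ x>0. \tag{6}
$$
This follows by multiplying the maximal density by the volume of the ball.

For $S\ne S^*$, the entries of $r_S$ are independent centered Gaussians of variance at least 2. Hence $\mathbb P(\rho_S\le x)\le(\sqrt e\,x)^n$. A union bound gives the first claim of item 4, with failure probability at most $(\sqrt e/2)^n$. Next,
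$$
\mathbb E[\rho_S^{-2};\ \rho_S<1/4]\le\sum_{i\ge2}4^{i+1}(\sqrt e\,2^{-i})^n\le C2^{-n}.
$$
Since $\mathbb E\mu(S)^2=(h^2n)^k$, Cauchy–Schwarz bounds the expectation of the sum in item 4 by $Cn^{k/2}2^{-n/2}$. Markov's inequality completes item 4.

Call $U\subset[d]$ *thin* if $|U|/d\le2e^{-\sqrt n/2}+2d^{-1/3}$. By item 1, every $U$ satisfies $\sum_{j\in U}hb_j\le C\sqrt{n|U|/d}$. Since $n\to\infty$ and $n=d^{o(1)}$,
$$
\sum_{j\in[d]}hb_j\le C\sqrt n,\qquad \sum_{j\in U}hb_j=o(n^{-(k-1)/2})\quad\text{for thin }U. \tag{7}
$$

For $|D|=k-1$, let $U_D=\{j\notin D: D\cup\{j\}\text{ is a trap}\}$. Condition on $y$ and the columns in $D\cup S^*$. By (6), the other indices belong to $U_D$ independently, each with probability at most $2^{-n}$. Hoeffding's inequality shows that $U_D$ is thin except with probability $e^{-2d^{1/3}}$. By a union bound, all $U_D$ are thin with high probability. The sum in item 5 is at most $\sum_{D\supseteq B}\mu(D\setminus B)\sum_{j\in U_D}hb_j$, which is $o(1)$ by (7).

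For item 6, let
$$
V_j=\{j\}\cup S^*\cup\{i:|\langle X_i,X_j\rangle|>n^{1/4}b_j\}.
$$
Conditioning on $X_j$, the same argument shows that all $V_j$ are thin. Let $\mathcal F_0$ consist of the sets $S$ disjoint from $S^*$ with $|\rho_S^2/(2k+\sigma^2)-1|>n^{-1/4}$. The chi-square tail bound and Cauchy–Schwarz give
$$
\mathbb E\sum_{S\in\mathcal F_0}\mu(S)\le Cn^{k/2}e^{-c\sqrt n}=o(1).
$$
Let $\mathcal F_T$ consist of $\mathcal F_0$ and all sets meeting $\bigcup_{j\in T}V_j$. Its total $\mu$-weight is $o(1)$ by Markov's inequality and (7). Outside this family, $\langle X_j,r_S\rangle=\|y\|a_j+O(n^{1/4}b_j)$. Dividing by $\|r_S\|$ finishes the proof. ∎

From now on we work on this event.

### A.2 One decoding step

Put $\lambda_S=\kappa\rho_S$, $\theta_S=1/(1+\lambda_S)$ and $\omega_S=1-\theta_S$. Note that
$$
\omega_S\le1-Q(\lambda_S)\le k\,\omega_S. \tag{8}
$$

**Lemma A.2.** *Equations (2) and (3) hold. If $S,T\in\mathcal W$ are disjoint, then*
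$$
P(S,T)=(1+o(1))\,k!\,h^k\Bigl(\frac{\lambda_S}{k+\lambda_S}\Bigr)^k\prod_{j\in T}\langle X_j,u_S\rangle_+ . \tag{9}
$$
*There is a constant $C_0$ such that, for $1\le|A|\le k$, we have $\mathbb P(S_1\supseteq A)\le C_0\mu(A)$, and the successor $S'$ of $S\in\mathcal W$ satisfies*
$$
\mathbb P(S'\supseteq A,\ S'\ne S)\le C_0\,\omega_S\sum_{B\subseteq A\cap S,\ |B|<k}\theta_S^{|B|}\mu(A\setminus B). \tag{10}
$$

*Proof.* Drop the subscript $S$. After division by $1+\lambda$, the sampling weights are
$$
\bigl(\theta\,\mathbf 1\{j\in S\}+\omega h\langle X_j,u\rangle\bigr)_+ .
$$
We have $h\max_jb_j=o(1)$. Thus each index in $S$ has weight $\theta+o(\omega)$, and each other index has weight $o(\omega)$.

Before any draw, some number $m\ge1$ of the indices in $S$ remain. By item 3, the remaining weight outside $S$ is $(1+o(1))\omega$. The total remaining weight is therefore
$$
m\theta+(1+o(1))\omega\ge\tfrac12 . \tag{11}
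$$

So the draw falls outside $S$ with probability $(1+o(1))x_m$, where $x_m=\lambda/(m+\lambda)\le\omega$. Since $Q(\lambda)=\prod_m(1-x_m)$, we get $|q_S-Q(\lambda)|=o(\omega)$. With (8), this proves (2).

For (9), use (11) with $m=k$ and sum over the $k!$ orders of $T$.

At the first step the weights can be scaled to $h(a_j)_+$, and the remaining total is always $1+o(1)$. This gives (3) and the bound on $\mathbb P(S_1\supseteq A)$.

By (11), each draw selects $j$ with conditional probability at most $2(\theta\mathbf 1\{j\in S\}+\omega hb_j)$. Summing over the assignments of $A$ to draws gives
$$
\mathbb P(S'\supseteq A)\le k!\,2^k\sum_{B\subseteq A\cap S}\theta^{|B|}\omega^{|A\setminus B|}\mu(A\setminus B).
$$
There are three cases.

- If $A\not\subseteq S$, every term has $|B|<k$ and contains a factor $\omega$.
- If $A=S$, the event in (10) is empty.
- If $A\subsetneq S$, that event requires an additional draw to fall outside $S$. Summing over its position multiplies the bound by at most $2k\omega$.

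Each case gives (10). ∎

### A.3 A bound for all times

The next lemma controls paths that assemble a candidate over several steps. Define
$$
E_s(A)=\sum_{S\supseteq A}e_s(S),\qquad R_s(B)=\sum_{S\supset B}\theta_S\,\omega_S\,p_s(S).
$$
For any $\mathcal F\subseteq\mathcal W$, averaging (10) gives
$$
\begin{aligned}
&\mathbb P(S_s\in\mathcal F,\ S_{s+1}\supseteq A,\ S_{s+1}\ne S_s)\\
&\qquad\le C_0\mu(A)\sum_{S\in\mathcal F}\omega_Sp_s(S)+C_0\sum_{B\subseteq A,\ 0<|B|<k}\mu(A\setminus B)R_s(B).
\end{aligned}\tag{12}
$$

**Lemma A.3.** *Uniformly in $s\ge1$, we have $\omega_Sp_s(S)\le C\mu(S)$ for all $S\in\mathcal W$, and $R_s(B)=o(\mu(B))$ for $0<|B|<k$.*

*Proof.* Let $K=2C_0$. We show by induction that $E_s(A)\le K\mu(A)$ whenever $1\le|A|\le k$, and obtain both claims along the way. The case $s=1$ is in Lemma A.2. Assume the bound up to time $s$.

By (2) and (8), $1-q_S\ge(1-o(1))\omega_S$. Hence (1) gives
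$$
\omega_Sp_s(S)\le2\max_{i\le s}e_i(S)\le2K\mu(S). \tag{13}
$$

Now let $0<|B|<k$. Such sets exist only if $k\ge2$, so $\kappa\to\infty$. By (13) and item 5, traps contribute $o(\mu(B))$ to $R_s(B)$. Every other state has $\theta_S\le4/\kappa$ and $q_S\le1/2$. By (1), these states contribute at most
$$
\frac4\kappa\sum_{i=1}^s2^{-(s-i)}E_i(B)\le\frac{8K}{\kappa}\mu(B).
$$
Thus $R_s(B)=o(\mu(B))$, with an error independent of $s$.

Taking $\mathcal F=\mathcal W$ in (12) now gives $E_{s+1}(A)\le(C_0+o(1))\mu(A)\le K\mu(A)$. ∎

### A.4 Proof of Proposition 3.1

Only (4) remains. Split $e_{s+1}(T)$ according to whether $S_s\in\mathcal F_T$.

Apply (12) with $A=T$ and $\mathcal F=\mathcal F_T$. By Lemma A.3 and item 6, the states in $\mathcal F_T$ contribute $o(\mu(T))=o(\gamma b_T)$.

For $S\notin\mathcal F_T$, item 6 and (9) give
$$
P(S,T)=k!\,h^k\left(\frac{\kappa\sqrt{k+\sigma^2}}{k+\kappa\sqrt{2k+\sigma^2}}\right)^{k}\bigl[\Pi(T)+o(b_T)\bigr]=\gamma\bigl[\Pi(T)+o(b_T)\bigr].
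$$

Finally, $S^*\in\mathcal F_T$. Lemma A.3 and items 4 and 6 give
$$
\sum_{S\in\mathcal F_T\setminus\{S^*\}}p_s(S)\le C\sum_{S\in\mathcal F_T\setminus\{S^*\}}\mu(S)\Bigl(1+\frac1{\kappa\rho_S}\Bigr)=o(1).
$$
The states outside $\mathcal F_T$ therefore have total probability $1-p_s(S^*)-o(1)$. Since $\Pi(T)\le b_T$, equation (4) follows. ∎

## Appendix B: Proofs for Section 4

We use the two elementary lemmas in Appendix D.

### B.1 The benchmarks

The comparison of $n$ with $n_1$ is the comparison of $a_*^2$ with $L^2$. One greedy step selects the $k$ largest $a_j$, so items 1 and 2 give its threshold. The same items, together with (3) and Lemma D.2, give the threshold of the vote at $t=1$.

For $n_{\rm IT}$ we use the standard converse argument of Verdú and Han (1994). Let $f_S$ be the density of $y$ given $X$ and $S^*=S$. Let $f$ be the density of $\mathcal N(0,(k+\sigma^2)I_n)$. Then
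$$
\log\frac{f_{S^*}(y)}{f(y)}=\frac n2\log\Bigl(1+\frac k{\sigma^2}\Bigr)-\frac{\|g\|^2}2+\frac{\|y\|^2}{2(k+\sigma^2)} .
$$
The last two terms sum to $O_{\mathbb P}(\sqrt n)$. If $n\le(1-\varepsilon)n_{\rm IT}$, then $n=O(\log d)$, so $f_{S^*}(y)\le d^{(1-\varepsilon/2)k}f(y)$ with high probability. Any estimator $\widehat S$ therefore has success probability at most
$$
o(1)+\frac{d^{(1-\varepsilon/2)k}}{|\mathcal W|}\,\mathbb E_X\int f(y)\sum_S\mathbb P(\widehat S=S\mid X,y)\,dy=o(1).
$$

### B.2 Proof of Theorem 4.1

Write $p_s^*=p_s(S^*)$, $q_*=q_{S^*}$, $\beta=\gamma a_*^k=o(1)$ and $M=\max\{a_*,L\}$.

**The probability of the truth.** Changing $\lambda$ by a factor $1+o(1)$ changes each $\lambda/(m+\lambda)$ by such a factor, and hence also $1-Q(\lambda)$. So (2) and item 1 give $1-q_*=(1+o(1))(1-Q(\kappa\sigma))$. Lemma D.1 then gives $G_t(q_*)\sim G$.

Since $b_{S^*}=O(a_*^k)$, equations (3) and (4) yield
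$$
p_1^*\sim\tau\beta,\qquad p_{s+1}^*=q_*p_s^*+\beta\bigl(1-p_s^*+o(1)\bigr).
$$
Dropping the term $-\beta p_s^*$ and iterating gives
$$
p_t^*\le(1+o(1))\beta G,\qquad p_{t-1}^*\le C\beta G. \tag{14}
$$

For a lower bound, put $q'=(q_*-\beta)_+$. Then $p_{s+1}^*\ge q'p_s^*+(1-o(1))\beta$. This is immediate if $q_*\ge\beta$. Otherwise it holds because $p_s^*\le C\beta=o(1)$. Iterating gives $p_t^*\ge(1-o(1))\beta G_t(q')$. Since $|q'-q_*|\le\beta$, Lemma D.1 gives
$$
\frac1{p_t^*}\le(1+o(1))\Bigl(\frac1{\beta G}+\tau\Bigr). \tag{15}
$$

**Success.** Suppose $n\ge(1+\varepsilon)n^*$. Since $G\ge1$,
$$
G^{1/k}a_*\ge\max\{M,\ \sqrt{1+\varepsilon}\,L\}. \tag{16}
$$
Every $T\ne S^*$ contains a wrong index. Hence $\Pi(T)\le(1+o(1))LM^{k-1}$, and also $b_T\le CM^k$. Lemma D.1, (2), (8) and item 4 give
$$
G_t(q_T)\le1+o(1)+\frac{C}{\kappa\rho_T}\le1+o(1)+\frac{Cd^{k/n}}\kappa .
$$
By (1), (3) and (4),
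$$
p_t(T)\le\gamma\bigl(LM^{k-1}+o(M^k)\bigr)\Bigl(1+o(1)+\frac{Cd^{k/n}}\kappa\Bigr).
$$
In particular, $p_t(T)\le d^{-k+o(1)}$. With $\ell=(\log d)/n$, inequality (16) gives
$$
\frac{p_t(T)}{\beta G}\le(1+\varepsilon)^{-1/2}+o(1)+\frac{C(1+\ell)^{k/2}e^{k\ell}}{\kappa G}. \tag{17}
$$

We show that the last term vanishes. Since $1-Q(\kappa\sigma)\le k\kappa\sigma$, Lemma D.1 gives $\kappa G\ge c\min\{\kappa t,1/\sigma\}$. Since $n\ge(1+\varepsilon)n_{\rm IT}$ and $\sigma$ is bounded, we have $1/\sigma\ge ce^{(1+\varepsilon)k\ell}$. Also $d^\delta=e^{\delta n\ell}\ge e^{(1+\varepsilon)k\ell}$ for large $n$. Condition (5) therefore gives
$$
\kappa G\ge c\,e^{(1+\varepsilon/2)k\ell}.
$$
It follows that
$$
(1+\ell)^{k/2}e^{k\ell}\le Ce^{(1+\varepsilon/4)k\ell}\le C(\kappa G)^{1-c}=o(\kappa G),
$$
because $\kappa G\ge\kappa\to\infty$.

Combining (15), (17) and $p_t(T)=o(1)$ gives
$$
\max_{T\ne S^*}\frac{p_t(T)}{p_t^*}\le(1+\varepsilon)^{-1/2}+o(1).
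$$
By (15) and (16), $p_t^*\ge cL^kd^{-k}$. Thus $N\ge d^k\log d$ implies $Np_t^*/\log d\to\infty$, and Lemma D.2 proves success.

**Failure.** By Appendix B.1 and passage to subsequences, it suffices to treat $n\le(1-\varepsilon)n_1G^{-2/k}$. Then $a_*\le L$ and $\beta G\le(1-\varepsilon)^{k/2}\gamma L^k$. By (14),
$$
p_t^*\le\bigl((1-\varepsilon)^{k/2}+o(1)\bigr)\gamma L^k,\qquad p_{t-1}^*=o(1).
$$
Let $T$ consist of wrong indices with $a_j\ge L-1$. Since $b_T\le CL^k$, equation (4) gives
$$
p_t(T)\ge e_t(T)=(1+o(1))\gamma L^k>p_t^* .
$$
The number of such $T$ tends to infinity by item 2. Lemma D.2 proves failure for every $N$. ∎

### B.3 Proofs of the corollaries

**Corollaries 4.2 and 4.4.** Here (5) holds and $\sigma=O(d^{-\delta})$. Thus $\tau\to2^{k/2}$ and $n_{\rm IT}=O(1)$. The latter imposes no restriction because $n\to\infty$.

In Corollary 4.2, $Q(\kappa\sigma)^t\ge1-kt\kappa\sigma\to1$, so $G\sim t-1+2^{k/2}$.

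In Corollary 4.4, summing the geometric series gives the stated bracket. If $q<1-2^{-k/2}$, the bracket exceeds 1 and decreases strictly in $t\ge2$. Any $\alpha$ strictly between the threshold constants for $t=2$ and $t=3$ then has the stated property.

**Corollary 4.3.** Eventually $\kappa\ge1/\sigma$, so (5) holds. Also $\kappa\to\infty$, since $\sigma$ is bounded. As $Q(\kappa\sigma)\to0$, Lemma D.1 gives $G\to1$ uniformly in $t\ge2$. The case $t=1$ is in Appendix B.1.

**Corollary 4.5.** Note that $n_1t_*^{-2/k}\sim n_{\rm IT}$.

In part 1, $\kappa=\sigma^{-1+o(1)}\to\infty$, so (5) holds. Since $1-Q(\kappa\sigma)\le k/t_*^2$, we have $G\ge(1-o(1))t_*$. Hence $n^*\sim n_{\rm IT}$.

In part 2, the case $t=1$ is in Appendix B.1. Otherwise $G\le t+\tau\le(1-\varepsilon+o(1))t_*$. Hence $n^*\ge(1+2\varepsilon/k-o(1))n_{\rm IT}$, and the failure statement applies. ∎

## Appendix C: Proof of Theorem 5.1

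**The score.** Define
$$
z^{(j)}=n^{-1/2}\Bigl(a_j,\ \sqrt{b_j^2-a_j^2}\Bigr).
$$
By item 1, these points are uniformly bounded, the true index has $z^{(j)}\to z^*$, and
$$
\rho_{\{j\}}=|z^{(j)}-(\nu,0)|+o(1).
$$
By items 1 and 4, all $\rho_{\{j\}}\ge c$, so all $q_{\{j\}}\le1-c$. Proposition 3.1 and (1) then give $p_s(S^*)\le C\gamma\sqrt n=o(1)$ for every $s$.

On $[0,1-c]$, the functions $G_t$ are uniformly Lipschitz and converge uniformly to $G_\infty$. Applying Proposition 3.1 and (1) again gives, uniformly in $j$,
$$
p_t(\{j\})=\gamma\sqrt n\,\bigl(\Phi(z^{(j)})+o(1)\bigr). \tag{18}
$$

**The threshold.** Given $y$, the points of the wrong indices are independent. Each is distributed as $n^{-1/2}(\mathcal N(0,1),\chi_{n-1})$, with independent coordinates. By the Gaussian and chi-square tail estimates, this law satisfies a large deviation principle with speed $n$ and rate $I$. The sublevel sets of $I$ are compact in $\mathbb R\times(0,\infty)$, where $\Phi$ is continuous. In particular, the minimum defining $J$ is attained.

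If $\alpha J>1$, choose $J'\in(1/\alpha,J)$. A union bound puts every wrong point in $\{I\le J'\}$ with high probability. On this compact set, $\max\Phi<\Phi(z^*)$. Since $p_t(S^*)\asymp\sqrt n/d$, equation (18) and Lemma D.2 give success.

If $\alpha J<1$, take a minimizer. It has $z_1>0$, so slightly decreasing $z_2$ strictly increases $\Phi$. Hence there is an open set on which $I<1/\alpha-c$ and $\Phi>\Phi(z^*)+c$. The number of wrong points in this set is binomial with mean tending to infinity. Equation (18) and Lemma D.2 give failure.

**The strict inequalities.** Put $J_0=1/(2\nu^2)$ and $J_1=I(z^*)=\frac12\log(1+\sigma^{-2})$. Then $J_0<J_1$, and we must show $J_0<J<J_1$. Direct calculation gives
$$
(\nu,0)-z^*=\sigma^2\nabla I(z^*),\qquad |(\nu,0)-z^*|=\sigma. \tag{19}
$$

Suppose $I(z)\le J_0$. Since $I(z)\ge z_1^2/2$, we have $z_1\le z_1^*$. Convexity of $I$ gives $\nabla I(z^*)\cdot(z-z^*)\le I(z)-J_1<0$. By (19),
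$$
|z-(\nu,0)|^2=|z-z^*|^2-2\sigma^2\,\nabla I(z^*)\cdot(z-z^*)+\sigma^2>\sigma^2 .
$$
Since $G_t$ is strictly increasing, $\Phi(z)<\Phi(z^*)$. This proves $J>J_0$.

By (19), $\nabla\log\Phi(z^*)$ equals $(\nu,0)$ plus a multiple of $\nabla I(z^*)$. The second coordinate of $\nabla I(z^*)$ is nonzero, so the two gradients are linearly independent. Some direction from $z^*$ therefore increases $\Phi$ and decreases $I$. This proves $J<J_1$. ∎

## Appendix D: Technical Results

**Lemma D.1.** *For $t\ge2$, $\tau\ge1$ and $q,q'\in[0,1]$,*
$$
\max\Bigl\{1,\ \tfrac12\min\Bigl(t,\frac1{1-q}\Bigr)\Bigr\}\le G_t(q)\le1+\frac{\tau q}{1-q}\le\frac\tau{1-q},
$$
$$
\Bigl|\frac1{G_t(q)}-\frac1{G_t(q')}\Bigr|\le\tau|q-q'|.
$$
*Consequently, for bounded $\tau$, $|q-q'|=o(1-q)$ implies $G_t(q')\sim G_t(q)$ uniformly in $t$.*

*Proof.* The upper bounds follow from the geometric series. The lower bound follows from $G_t(q)\ge\sum_{i=0}^{t-1}(1-i(1-q))_+$. Finally,
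$$
0\le G_t'(q)\le\tau\sum_{i=1}^{t-1}iq^{i-1}\le\tau\Bigl(\sum_{i=0}^{t-2}q^i\Bigr)^2\le\tau G_t(q)^2,
$$
so $1/G_t$ is $\tau$-Lipschitz. The last claim follows because $1-q\le\tau/G_t(q)$. ∎

**Lemma D.2.** *Consider a vote on $N$ independent samples from a distribution $p$ on $\mathcal W$.*

1. *If $p(T)\le(1-c)p(S^*)$ for all $T\ne S^*$, the error probability is at most $|\mathcal W|\exp(-c^2Np(S^*)/4)$.*
2. *If $m$ states $T\ne S^*$ have $p(T)\ge p(S^*)$, the success probability is at most $1/(m+1)$.*

*Proof.* For part 1, Chernoff's bound shows that $T$ receives at least as many votes as $S^*$ with probability at most $\bigl(1-(\sqrt{p(S^*)}-\sqrt{p(T)})^2\bigr)^N$. Use $1-\sqrt{1-c}\ge c/2$ and sum over $T$.

For part 2, fix such a $T$ and condition on the counts of all states other than $T$ and $S^*$. The count of $T$ stochastically dominates that of $S^*$. The winning probability of each of these two states is the same nondecreasing function of its own count. Thus each of the $m$ states wins at least as often as $S^*$, and these $m+1$ probabilities sum to at most one. ∎
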